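\documentclass[12pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\C}{\mathcal{C}}

\title{\textbf{Complete Exchange without Partitions:\\ Efficiency up to Five Divisions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We study the reassignment of $n$ workers among $n$ divisions with strict preferences when no division may keep its own worker (complete exchange, CE). Kitahara and Uno (2025) obtain strategy-proofness and respecting improvement by confining trade to a fixed partition. Their mechanisms are efficient within an exponentially small share of the CE assignments, and for $n\ge5$ their outcomes can be improved for all $n$ divisions at once.

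For every $n\ge6$ we construct a mechanism, Pentagon Serial Dictatorship, that is group strategy-proof, respects improvement, and leaves no CE Pareto improvement that benefits more than five divisions. It is efficient within a fixed set containing more than $5\%$ of all CE assignments. The number five is optimal among chain mechanisms that respect improvement; in a chain mechanism, a waiting division moves as soon as its worker is chosen.

We also settle the question, left open by Kitahara and Uno for $n\ge5$, of whether the loss can be removed. For every $n\ge3$, no strategy-proof and ex post CE-efficient mechanism, deterministic or random, respects improvement. Such a mechanism can respect improvement for any prescribed $n-2$ divisions, but not for $n-1$. With lotteries, the smallest attainable violation, measured in probability, lies between $1/(3n-6)$ and $2/n$.
\end{abstract}

\vspace{0.1in}
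\noindent\textbf{Keywords:} Market design, One-sided matching, Complete exchange, Respecting improvement, Strategy-proofness, Job rotation

\vspace{0.1in}
\noindent\textbf{JEL Classification:} C78, D47, D82

\section{Introduction}\label{sec:intro}

Some organizations require everyone in a reassignment round to move. Examples include rotations of teachers and civil servants, and the Active Player Draft of Nippon Professional Baseball (NPB). \citet{KU} call this requirement \emph{complete exchange} (CE). They point out that it threatens investment, since a division that trains a worker is certain to lose that worker. They therefore ask for mechanisms that are strategy-proof (SP) and satisfy \emph{respecting improvement} (RI): a division is never hurt when other divisions come to rank its worker higher.

Their main theorems give two such mechanisms, Chain Serial Dictatorship (C-SD) and Two-Stage Serial Dictatorship (T-SD). Both split the market in advance into groups of at most $n/2$ divisions, give each group its own pool of workers, and are efficient relative to this partition. The restriction is costly. Even the first division to choose is barred from at least half of the workers, and the outcome may be worse for every division than some other complete exchange. Kitahara and Uno show that efficiency among all complete exchanges (CE-efficiency) conflicts with SP and RI for $n=3,4$. They leave open both the case $n\ge5$ and what can be achieved between the two efficiency notions. This is the question we address:
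\begin{itemize}
\item \emph{How close to CE-efficiency can a strategy-proof mechanism that respects improvement come?}
\end{itemize}
We show that the inefficiency can be confined to five divisions, however large the market, and that for $n\ge3$ it cannot be eliminated. An example conveys the construction.

\paragraph{Pentagon Serial Dictatorship (P-SD)}
There are seven divisions, and division $i$ owns worker $i$. Division 1 moves first and may take any worker but its own. Suppose it takes worker 4, so that the turn passes to division 4. Exactly five divisions are now waiting. We seat them around a pentagon in the order $2,3,5,6,7$.

Division 4 is still free to take any remaining worker. Suppose it takes worker 5. Division 5 may then choose the worker of one of its neighbors, 3 or 6, or the spare worker 1. The other four divisions form the pairs $\{2,3\}$ and $\{6,7\}$. Each receives its partner's worker, or the spare worker if its partner's worker is gone:
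\begin{center}
\begin{tabular}{@{}ccccc@{}}
\toprule
Choice of division 5 & Division 2 & Division 3 & Division 6 & Division 7\\
\midrule
1 & 3 & 2 & 7 & 6\\
3 & 1 & 2 & 7 & 6\\
6 & 3 & 2 & 7 & 1\\
\bottomrule
\end{tabular}
\end{center}
Two features of this ending deliver RI. First, a division on the pentagon only ever receives a neighbor's worker or the spare one, and it is offered all three if division 4 selects its worker. Second, divisions 3 and 6, whose workers division 5 can select, receive the same worker in every row.

\paragraph{Our Contribution}
First, we strengthen the efficiency guarantee in the main theorems of \citet{KU}. For $n\ge6$, P-SD is group strategy-proof and respects improvement, and all but the last five movers choose without any restriction beyond CE (Theorem~\ref{thm:main}). The comparison with partitions is as follows.
\begin{center}
\begin{tabular}{@{}lcc@{}}
\toprule
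For $n\ge6$ & C-SD and T-SD & P-SD\\
\midrule
Most divisions gaining in a CE Pareto improvement & $n$ & $5$\\
Share of CE assignments within which it is efficient & $\le 3(n+1)2^{-n}$ & $\ge 16/309$\\
\bottomrule
\end{tabular}
\end{center}

Second, we characterize RI within the class of chain mechanisms, which contains C-SD and P-SD. We use the characterization to prove that, for $n\ge5$, no chain mechanism satisfying RI does better than five (Theorem~\ref{thm:five}).

Third, we prove that CE-efficiency, SP and RI are incompatible for every $n\ge3$, even with lotteries (Theorem~\ref{thm:imp}). If CE-efficiency and SP are retained, the largest number of divisions for which RI can hold is exactly $n-2$. The smallest violation of RI that lotteries can achieve is of order $1/n$.

\paragraph{Limitations and Scope}
The model is static, and all strict preferences are allowed. The optimality of five is proved only for chain mechanisms. Over all mechanisms satisfying SP and RI, we show that the best bound lies between two and five for $n\ge6$, and we do not determine it. Our measure counts the divisions that can gain, not the size of their gains, and we do not claim that P-SD Pareto dominates C-SD profile by profile. P-SD also does not respect a prescribed partition, so it is meant for institutions whose only mandate is complete exchange.

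\paragraph{Related Literature}
The closest work is \citet{KU}, from which we take the model and the questions. We also take from C-SD the rule that the owner of a chosen worker moves next. That rule appears in the NPB draft and, as Kitahara and Uno note, resembles the ``you request my house, I get your turn'' procedure of \citet{AS}. Our sufficiency proof for RI extends their comparison of two parallel runs of C-SD. The new element of the construction is the ending, which makes the partition unnecessary.

Respecting improvement goes back to \citet{BS}. In the housing market of \citet{SS} with strict preferences, \citet{BKKV} prove it for top trading cycles, and \citet{Ehlers} derives it from individual rationality, strategy-proofness and non-bossiness. These results do not apply here, because complete exchange rules out individual rationality. \citet{YZ} design a mechanism for job rotation, which \citet{KU} show to violate RI. Sequential dictatorships are known to be group strategy-proof and efficient under arbitrary feasibility constraints \citep{RA}, so the difficulty in our setting lies in RI.

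\section{Assignment Problems}\label{sec:model}

Let $N=\{1,\dots,n\}$ denote both the divisions and the workers, with division $i$ owning worker $i$. Each division has a strict preference $\succ_i$ over workers, with weak version $\succeq_i$. The set of all profiles is $\mathcal P$. An \textbf{assignment} is a bijection $\mu:N\to N$, where division $i$ receives worker $\mu_i$. It is a \textbf{CE assignment} if $\mu_i\ne i$ for all $i$, and $\C$ is the set of CE assignments. Throughout, a \textbf{mechanism} is a map $f:\mathcal P\to\C$, so CE is built in. Lotteries appear only in Section~\ref{sec:tradeoff}. We fix a priority order $\triangleright$ on the divisions.

\subsection{Incentive Properties}

\begin{definition}[Respecting Improvement]
A profile $\succ'$ is an \textbf{improvement for $i$} over $\succ$ if ${\succ'_i}={\succ_i}$ and each other $\succ'_j$ is obtained from $\succ_j$ by moving worker $i$ weakly upward, leaving the order of the other workers unchanged. A mechanism $f$ satisfies \textbf{RI for $i$} if $f_i(\succ')\succeq_i f_i(\succ)$ for all such pairs. It satisfies \textbf{RI} if this holds for every $i$.
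\end{definition}

\begin{definition}[Strategy-proofness]
A mechanism $f$ is \textbf{strategy-proof} if $f_i(\succ)\succeq_i f_i(\succ'_i,\succ_{-i})$ for all $\succ$, $i$ and $\succ'_i$. It is \textbf{group strategy-proof} if no set of divisions has a joint misreport that makes all its members weakly better off and one strictly better off.
\end{definition}

\subsection{Efficiency Properties}

An assignment $\mu$ \textbf{dominates} $\nu$ at $\succ$ if $\mu\neq\nu$ and $\mu_i\succeq_i\nu_i$ for all $i$. Since preferences are strict, the divisions that gain are exactly those with $\mu_i\ne\nu_i$.

\begin{definition}[Efficiency within a Set]
Let $F\subseteq\C$. An assignment is \textbf{efficient within $F$} at $\succ$ if it belongs to $F$ and no member of $F$ dominates it. A mechanism is efficient within $F$ if its outcome is so at every profile. \textbf{CE-efficiency} is efficiency within $\C$.
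\end{definition}

\begin{definition}[Defect]
The \textbf{defect} $d(f)$ is the maximum of $|\{i:\mu_i\ne f_i(\succ)\}|$ over all profiles $\succ$ and all $\mu\in\C$ that dominate $f(\succ)$ at $\succ$. If there is no such pair, $d(f)=0$.
\end{definition}

Thus $d(f)=0$ exactly when $f$ is CE-efficient. Otherwise $d(f)\ge2$, because distinct assignments differ for at least two divisions.

\section{Complete Exchange Mechanisms}\label{sec:mech}

We first measure the loss caused by a partition. We then define chain mechanisms and P-SD.

\subsection{The Cost of an Assignment Partition}

An \textbf{assignment partition} \citep{KU} is a family $\mathcal D=(N_k,X_k)_{k=1}^K$, where the $N_k$ partition the divisions, the $X_k$ partition the workers, $N_k\cap X_k=\emptyset$, and $|N_k|=|X_k|=:n_k$. In particular $n_k\le n/2$. Let $F_{\mathcal D}$ be the set of assignments that map each $N_k$ onto $X_k$. Theorems 4.1 and 4.2 of \citet{KU} state that, for each $\mathcal D$, C-SD and T-SD satisfy SP and RI and are efficient within $F_{\mathcal D}$.

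\begin{proposition}\label{prop:partition}
Let $n\ge5$ and let $\mathcal D$ be an assignment partition. Then
\[
|F_{\mathcal D}|\le\lfloor n/2\rfloor!\,\lceil n/2\rceil!\le 3(n+1)2^{-n}|\C|,
\]
and every mechanism whose outcomes all lie in $F_{\mathcal D}$ has defect $n$.
\end{proposition}

The proof is in Appendix~\ref{app:partition}.

\subsection{Chain Mechanisms}

A \textbf{picking mechanism} is given by a tree of \emph{histories}. A history $h$ lists the divisions that have moved so far and the workers they took, starting from the empty history $\emptyset$. At each history of length less than $n$, the mechanism specifies
\begin{itemize}
\item a \emph{mover} $p(h)$, which has not yet moved, and
\item a nonempty \emph{menu} $M(h)$ of workers that are still available, with $p(h)\notin M(h)$.
\end{itemize}
Both depend only on $h$. The successors of $h$ are the histories $(h,w)$, $w\in M(h)$, in which $p(h)$ takes $w$. We write $(h,w,w')$ for $((h,w),w')$, and so on. At a profile $\succ$, each mover takes its favorite worker in its menu. The resulting path is the \emph{play} at $\succ$, and it ends in a CE assignment.

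A menu is \textbf{full} if it contains every available worker other than the mover's own. Let $F(h)$ be the set of assignments produced by the histories of length $n$ that extend $h$.

\begin{definition}[Chain Mechanism]
A picking mechanism \textbf{calls} division $v$ if $p(h,v)=v$ whenever $v\in M(h)$ and division $v$ has not moved at $h$. It is a \textbf{chain mechanism} if it calls every division.
\end{definition}

C-SD is the chain mechanism whose menus are the available workers in the mover's pool, and in which the highest-priority remaining division moves whenever nobody is called.

In a chain mechanism, let $U(h)$ be the set of \emph{waiting} divisions: those other than $p(h)$ that have not moved.

\begin{lemma}\label{lem:state}
At each non-terminal history $h$ of a chain mechanism, the available workers are those of $U(h)$ and one \textbf{spare worker} $t(h)\notin U(h)$. If the mover takes $u\in U(h)$, then $u$ moves next and the spare worker is unchanged. If it takes $t(h)$, the next mover's own worker becomes the spare worker.
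\end{lemma}

\begin{proof}
At the empty history the spare worker is the first mover's own. If the mover takes $u\in U(h)$, then $u$ is called, and the available workers are $(U(h)\setminus\{u\})\cup\{t(h)\}$. If it takes $t(h)$, the available workers are exactly those of the divisions that have not moved. The claim follows by induction.
\end{proof}

\subsection{Pentagon Serial Dictatorship}

Full menus cannot be offered to the very end, since the last division might be left with its own worker. P-SD offers them until five divisions remain.

\begin{definition}[Pentagon Serial Dictatorship]\label{def:PSD}
Let $n\ge6$. \textbf{P-SD} is the following chain mechanism. When nobody is called, the $\triangleright$-highest remaining division moves. The menus at steps $1,\dots,n-5$ are full.

Let $h$ be the history just before step $n-5$, and put $t=t(h)$. List the five members of $U(h)$ in priority order as $u_0,\dots,u_4$, with indices modulo 5.
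\begin{enumerate}
\item If $p(h)$ takes $t$, then each $u_k$ receives worker $u_{k+1}$.
\item If $p(h)$ takes $u_k$, then division $u_k$ chooses from $\{u_{k-1},u_{k+1},t\}$. The other four divisions form the pairs $\{u_{k+1},u_{k+2}\}$ and $\{u_{k-1},u_{k-2}\}$. Each of the four receives its partner's worker, unless $u_k$ has taken that worker, in which case it receives $t$.
\end{enumerate}
Prescribed assignments are carried out in chain order with one-element menus.
\end{definition}

In each case every remaining worker is assigned exactly once. Each $u_k$ receives $u_{k-1}$, $u_{k+1}$ or $t$, and hence not its own worker. So P-SD is well defined.

\section{Properties of Pentagon Serial Dictatorship}\label{sec:properties}

\begin{theorem}\label{thm:main}
For every $n\ge6$, P-SD is group strategy-proof, respects improvement, and has defect at most five. Moreover, it is efficient within a set $F\subseteq\C$ with $|F|\ge\frac{16}{309}|\C|$.
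\end{theorem}

\begin{theorem}\label{thm:five}
For every $n\ge5$, every chain mechanism that respects improvement has defect at least five.
\end{theorem}

We establish two lemmas for general picking mechanisms and then apply them to P-SD. Theorem~\ref{thm:five} rests on the second lemma and is proved in Appendix~\ref{app:five}.

\subsection{Incentives and Efficiency in Picking Mechanisms}

The first lemma is the standard argument for sequential dictatorships \citep[see][]{RA}.

\begin{lemma}\label{lem:picking}
Every picking mechanism $f$ is group strategy-proof and efficient within $F(\emptyset)$. If all menus at the first $r$ steps are full, then $d(f)\le n-r$.
\end{lemma}

\begin{proof}
Suppose a joint misreport changes the outcome, and consider the history at which the two plays separate. Its mover has changed its report, so it belongs to the deviating set. It takes a worker other than its true favorite from the same menu, so it is strictly worse off.

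Now let $\mu\in\C$ dominate $f(\succ)$. Let $h$ be the first history on the play at $\succ$ whose mover $i$ has $\mu_i\ne f_i(\succ)$. Earlier movers receive the same workers in both assignments, so $\mu_i$ is available at $h$. Since $\mu_i\succ_i f_i(\succ)$, we have $\mu_i\notin M(h)$. A history producing $\mu$ would have to pass through $h$, so $\mu\notin F(\emptyset)$. Also, $M(h)$ is not full, because $\mu_i\ne i$. If the first $r$ menus are full, it follows that $\mu$ and $f(\succ)$ agree on the first $r$ movers.
\end{proof}

The second lemma turns RI into a condition on menus. A division that is called must be offered everything it could have received after any choice by the caller.

\begin{lemma}[Menu Condition for RI]\label{lem:nested}
Suppose a picking mechanism $f$ calls $v$. Then $f$ satisfies RI for $v$ if and only if, at every history $h$ at which $v\in M(h)$ and division $v$ has not moved,
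\begin{equation}\label{eq:N}
\mu_v\in M(h,v)\quad\text{for all }\mu\in F(h).\tag{M}
\end{equation}
Condition \eqref{eq:N} holds at $h$ whenever $M(h,v)$ is full.
\end{lemma}

\begin{proof}
Assume \eqref{eq:N}, and let $\succ'$ be an improvement for $v$ over $\succ$. If the two plays agree until $v$ becomes the mover, $v$ receives the same worker in both. Otherwise they separate at an earlier history $h$. The only change in its mover's ranking is that worker $v$ has risen, so the mover takes $v$ at $\succ'$. Division $v$ then chooses from $M(h,v)$. Since $f(\succ)\in F(h)$, this menu contains $f_v(\succ)$, and so $f_v(\succ')\succeq_v f_v(\succ)$.

Conversely, assume RI for $v$, and take $h$ as in the statement and $\mu\in F(h)$. Let every division $i$ rank $\mu_i$ first. The play passes through $h$ and yields $\mu$. Now let $p(h)$ move worker $v$ to the top. This is an improvement for $v$, and the new play passes through $(h,v)$. By RI, $v$ still receives its first choice $\mu_v$, so $\mu_v\in M(h,v)$.

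Finally, if $\mu\in F(h)$, then $\mu_v$ is available at $h$ and differs from $v$. It therefore belongs to the full menu at $(h,v)$.
\end{proof}

\begin{remark}
In C-SD, a called division is offered all available workers in its pool and never receives any other worker. So \eqref{eq:N} holds, and the two lemmas recover Theorem 4.1 of \citet{KU} for every assignment partition.
\end{remark}

\subsection{Property Verification for P-SD}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:picking} with $r=n-5$ gives group strategy-proofness, the bound on the defect, and efficiency within $F:=F(\emptyset)$.

\textbf{Respecting improvement.} Let $v\in M(h)$ be the worker of a division that has not moved. We check \eqref{eq:N} according to the step at which $p(h)$ moves.
\begin{enumerate}
\item \emph{Steps up to $n-6$.} The menu $M(h,v)$ is full.
\item \emph{Step $n-5$.} Here $v=u_k$ for some $k$. Every assignment in $F(h)$ gives $u_k$ a worker in $\{u_{k-1},u_{k+1},t\}$, and this set is $M(h,v)$.
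\item \emph{Step $n-4$, after $u_k$ was taken at step $n-5$.} The owner of $t$ has moved, so $v$ is $u_{k+1}$ or $u_{k-1}$. The mover $u_k$ cannot take $u_{k+2}$ or $u_{k-2}$. Hence in every assignment in $F(h)$, division $u_{k+1}$ receives $u_{k+2}$ and division $u_{k-1}$ receives $u_{k-2}$. So $\mu_v$ is constant on $F(h)$, and it is the worker in $M(h,v)$.
\item \emph{All other histories.} Here $M(h)=\{v\}$, so $F(h)=F(h,v)$ and \eqref{eq:N} is immediate.
\end{enumerate}
By Lemma~\ref{lem:nested}, P-SD satisfies RI.

\textbf{Size of $F$.} The first $n-6$ menus are full, so every CE assignment agrees with exactly one history $h$ of length $n-6$. Fix such an $h$. Recall that sets of five and six elements have $44$ and $265$ permutations without fixed points, respectively.

If $t(h)=p(h)$, then $265$ CE assignments agree with $h$, and $|F(h)|=5\cdot3=15$. If $t(h)\ne p(h)$, the mover may also take the spare worker. Then $265+44=309$ CE assignments agree with $h$, and $|F(h)|=5\cdot3+1=16$. Since $15/265>16/309$, summing over $h$ gives $|F|\ge\frac{16}{309}|\C|$.
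\end{proof}

\section{The Efficiency-Incentive Trade-off in Markets of Any Size}\label{sec:tradeoff}

We now show that the defect cannot be zero, whatever the form of the mechanism. The impossibility for $n=4$ in \citet{KU} does not extend simply by adding divisions that wish to trade among themselves. In the larger market, a CE-efficient assignment may let three of the original four trade and send the fourth to the newcomers. Our argument instead runs along a cycle through the whole market.

\subsection{Random Mechanisms and the Impossibility Theorem}

A \textbf{random mechanism} $\varphi$ maps each profile to a lottery over $\C$. Write $\varphi_i(S;\succ)$ for the probability that $i$ receives a worker in $S$. An \emph{upper set} of $\succ_i$ consists of its $r$ best workers, for some $r$. As in \citet{Gibbard} and \citet{BM}, lotteries are compared by stochastic dominance.

\begin{definition}
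Let $\varepsilon\ge0$. A random mechanism $\varphi$
\begin{itemize}
\item is \textbf{ex post CE-efficient} if it puts positive probability only on CE-efficient assignments;
\item is \textbf{strategy-proof} if $\varphi_i(S;\succ)\ge\varphi_i(S;\succ'_i,\succ_{-i})$ for all $\succ$, $i$, $\succ'_i$ and all upper sets $S$ of $\succ_i$;
\item satisfies \textbf{$\varepsilon$-RI for $i$} if $\varphi_i(S;\succ')\ge\varphi_i(S;\succ)-\varepsilon$ whenever $\succ'$ is an improvement for $i$ over $\succ$ and $S$ is an upper set of $\succ_i$.
\end{itemize}
RI means $0$-RI. For deterministic mechanisms these notions agree with those of Section~\ref{sec:model}.
\end{definition}

\begin{theorem}\label{thm:imp}
Let $n\ge3$. If a strategy-proof and ex post CE-efficient random mechanism satisfies $\varepsilon$-RI for at least $n-1$ divisions, then
\[
\varepsilon\ge\frac1{3n-6}.
\]
In particular, no deterministic or random mechanism is strategy-proof, is ex post CE-efficient, and respects improvement.
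\end{theorem}

\subsection{A Division Left Out of a Cycle}

The proof studies profiles at which all divisions but one could obtain their first choices by trading among themselves.

\begin{lemma}\label{lem:left}
Let $z\in N$, and let $\sigma$ be a permutation of $N\setminus\{z\}$ without fixed points. Suppose each $i\ne z$ ranks $\sigma(i)$ first. Then every CE-efficient assignment $\mu$ satisfies $\mu_i\succeq_i z$ for all $i\ne z$.
\end{lemma}

\begin{proof}
Put $\sigma(z)=z$ and $\pi=\sigma^{-1}\circ\mu$, so that $\mu_k=\sigma(\pi(k))$ for all $k$. Suppose $z\succ_i\mu_i$ for some $i\ne z$, and let $K$ be the cycle of $\pi$ that contains $i$.

If $z\notin K$, give each $k\in K$ its first choice $\sigma(k)$. This is feasible because $\mu(K)=\sigma(K)$.

If $z\in K$, put $k_s=\pi^s(i)$, and let $r$ be the least index with $k_{r+1}=z$. Then $k_0,\dots,k_r$ are distinct and differ from $z$. Under $\mu$ they hold the workers $\sigma(k_1),\dots,\sigma(k_r),z$. Give $z$ to $k_0=i$, and give $\sigma(k_s)$ to $k_s$ for $1\le s\le r$.

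In both cases we obtain a CE assignment in which $i$ gains and nobody loses, a contradiction.
\end{proof}

The next lemma shows that the division left out can nevertheless claim a specific worker from the cycle.

\begin{lemma}\label{lem:claim}
Let $n\ge3$, let $y,z$ be distinct divisions, and let $\sigma$ permute $N\setminus\{z\}$ in a single cycle. Consider a profile $\succ$ at which
\begin{itemize}
\item division $z$ ranks $\sigma(y)$ first, and
\item the ranking of each $i\ne z$ begins either with $\sigma(i),z$ or with $\sigma(i),y,z$.
\end{itemize}
Let $m$ be the number of rankings of the second kind. Let $\varphi$ be strategy-proof and ex post CE-efficient. Suppose it satisfies $\varepsilon$-RI for all divisions outside $\{y,z\}$, and also for $z$ if $m>0$. Then
\[
\varphi_z(\{\sigma(y)\};\succ)\ge1-(n-2+m)\varepsilon.
\]
\end{lemma}

\begin{proof}
Keep $\succ_{-z}$ fixed. For $S\subseteq N\setminus\{z\}$, let $q(S)$ be the largest probability, over all reports of $z$, that $z$ receives a worker in $S$. By SP, every report having $S$ as an upper set attains $q(S)$. By CE, $q(N\setminus\{z\})=1$.

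\textbf{Step 1: Diminishing returns.} For $w\in S$ and $w'\notin S\cup\{z\}$,
\begin{equation}\label{eq:sub}
q(S\cup\{w'\})-q(S)\le q(\{w,w'\})-q(\{w\}).
\end{equation}
To see this, let $z$ report $w$ first, then the rest of $S$, and then $w'$. It receives $w$ with probability $q(\{w\})$ and $w'$ with probability $q(S\cup\{w'\})-q(S)$. The sum is at most $q(\{w,w'\})$.\footnote{This is an instance of the familiar link between greedy vectors and sub- or supermodularity; see \citet{Ichiishi}.}

\textbf{Step 2: Consecutive workers.} Fix $w\notin\{y,z\}$ and put $j=\sigma^{-1}(w)$, so that $j\notin\{w,z\}$. We show that
\begin{equation}\label{eq:step}
q(\{w,\sigma(w)\})-q(\{w\})\le
\begin{cases}
\varepsilon&\text{if $j$ ranks $z$ second,}\\
2\varepsilon&\text{if $j$ ranks $z$ third.}
\end{cases}
\end{equation}
Define three profiles.
\begin{itemize}
\item $\succ^1$ is $\succ$, except that the ranking of $z$ begins with $w,\sigma(w)$.
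\item $\succ^2$ is $\succ^1$, except that $j$ moves $z$ up to second place if it is not there already. The ranking of $j$ now begins with $w,z$.
\item $\succ^3$ is $\succ^2$, except that $j$ exchanges its first two workers.
\end{itemize}
At $\succ^3$ the first choices form a CE assignment, namely $\sigma$ with $z$ inserted between $j$ and $w$. It is the only CE-efficient assignment, so division $w$ receives $\sigma(w)$ with certainty. The profile $\succ^2$ is an improvement for $w$ over $\succ^3$. Hence at $\succ^2$ division $w$ receives $\sigma(w)$ with probability at least $1-\varepsilon$, and
\[
\varphi_z(\{\sigma(w)\};\succ^2)\le\varepsilon.
\]

At both $\succ^1$ and $\succ^2$, every division outside $\{j,z\}$ ranks $w$ below $z$, because $w\ne y$. By Lemma~\ref{lem:left}, worker $w$ goes to $j$ or to $z$ at both profiles. The two profiles differ at most in the report of $j$, which ranks $w$ first in both. By SP, $j$ receives $w$ with the same probability at both, and therefore so does $z$. Thus $\varphi_z(\{w\};\succ^2)=q(\{w\})$, and
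\[
\varphi_z(\{w,\sigma(w)\};\succ^2)\le q(\{w\})+\varepsilon.
\]
If $j$ ranks $z$ second at $\succ$, then $\succ^2$ equals $\succ^1$, and the left side is $q(\{w,\sigma(w)\})$. Otherwise $m>0$ and $\succ^2$ is an improvement for $z$ over $\succ^1$, so the left side is at least $q(\{w,\sigma(w)\})-\varepsilon$. This proves \eqref{eq:step}.

\textbf{Step 3: Summing along the cycle.} Put $w_r=\sigma^r(y)$ and $S_r=\{w_1,\dots,w_r\}$. Then $w_1,\dots,w_{n-2}$ lie outside $\{y,z\}$, and $S_{n-1}=N\setminus\{z\}$. By \eqref{eq:sub} and \eqref{eq:step},
\begin{align*}
1-q(\{w_1\})&=\sum_{r=1}^{n-2}\bigl[q(S_{r+1})-q(S_r)\bigr]\\
&\le\sum_{r=1}^{n-2}\bigl[q(\{w_r,w_{r+1}\})-q(\{w_r\})\bigr]\le(n-2+m)\varepsilon.
\end{align*}
Since $z$ ranks $w_1=\sigma(y)$ first at $\succ$, it receives that worker with probability $q(\{w_1\})$.
\end{proof}

To prove the theorem, we let two divisions claim the same worker.

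\begin{proof}[Proof of Theorem~\ref{thm:imp}]
Name the divisions $1,\dots,n-2,y,z$ so that $\varepsilon$-RI holds for every division other than $y$. Consider two profiles that begin as follows and agree in all unlisted positions.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Division & $\succ$ & $\succ'$\\
\midrule
$i=1,\dots,n-3$ & $i+1,\ y,\ z$ & $i+1,\ y,\ z$\\
$n-2$ & $y,\ z$ & $z,\ y$\\
$y$ & $1,\ z$ & $1,\ z$\\
$z$ & $1,\ y$ & $1,\ y$\\
\bottomrule
\end{tabular}
\end{center}
The first row is absent if $n=3$.

At $\succ$, apply Lemma~\ref{lem:claim} to the cycle $1\to\cdots\to n-2\to y\to1$, with $m=n-3$. It gives $\varphi_z(\{1\};\succ)\ge1-(2n-5)\varepsilon$. Since $\succ'$ is an improvement for $z$ over $\succ$,
\[
\varphi_z(\{1\};\succ')\ge1-(2n-4)\varepsilon.
\]
At $\succ'$, apply the lemma with the roles of $y$ and $z$ exchanged, to the cycle $1\to\cdots\to n-2\to z\to1$. Every division on this cycle ranks $y$ second. So $m=0$, and no form of RI is needed for $y$. We obtain
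\[
\varphi_y(\{1\};\succ')\ge1-(n-2)\varepsilon.
\]
Only one division can receive worker 1, so $2-(3n-6)\varepsilon\le1$.
\end{proof}

\begin{remark}
\citet[Proposition 5.1]{KU} show that their CE-TTC mechanism is strategy-proof and CE-efficient, and they ask whether it violates RI for $n\ge4$. By Theorem~\ref{thm:imp} it does, for every such $n$ and for at least two divisions.
\end{remark}

\subsection{How Much of Respecting Improvement Can Be Kept}

\begin{proposition}\label{prop:two}
Let $n\ge3$. For any two distinct divisions $a,b$, some group strategy-proof and CE-efficient mechanism satisfies RI for every division outside $\{a,b\}$. Moreover, some strategy-proof and ex post CE-efficient random mechanism satisfies $\frac2n$-RI for every division.
\end{proposition}

\begin{proof}
Consider the following picking mechanism. The divisions outside $\{a,b\}$ move first, with full menus. If the worker of one of them is taken before it has moved, it moves next; otherwise the highest-priority one remaining moves. Then $a$ moves. Its menu is $\{b\}$ if worker $b$ is available, and is full otherwise. Division $b$ takes the last worker, which is not its own.

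Every CE assignment can be followed through this tree, so $F(\emptyset)=\C$. By Lemma~\ref{lem:picking}, the mechanism is group strategy-proof and CE-efficient. It calls each division outside $\{a,b\}$ and gives it a full menu, so Lemma~\ref{lem:nested} yields RI for these divisions.

Now draw $\{a,b\}$ uniformly at random, independently of the reports. The resulting random mechanism is strategy-proof and ex post CE-efficient. An improvement can hurt a division only if it is drawn, which has probability $2/n$.
\end{proof}

Combining this with Theorem~\ref{thm:imp} gives the following.

\begin{corollary}
Let $n\ge3$, and consider strategy-proof and ex post CE-efficient random mechanisms. The largest number of divisions for which RI can hold is $n-2$, and a deterministic mechanism attains it. The infimum of the $\varepsilon$ for which $\varepsilon$-RI can hold for all divisions lies in $[1/(3n-6),\,2/n]$.
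\end{corollary}

\section{Application: The NPB Active Player Draft}

\citet[Section 6.1]{KU} model the draft as a complete exchange among twelve clubs, each listing one player. In that model they find that the current rule is CE-efficient but violates both SP and RI. They propose C-SD with the two leagues as the partition. Theorem~\ref{thm:imp} supports their decision to relax efficiency, since no rule for twelve clubs has all three properties.

Theorem~\ref{thm:main} shows that a smaller relaxation suffices. Of the $176{,}214{,}841$ complete exchanges, the two-league partition admits $(6!)^2=518{,}400$, while P-SD is efficient within a set of more than nine million. Under P-SD the first seven clubs choose among all remaining players of other clubs, and no CE Pareto improvement can involve any of the seven. It keeps the draft's chain rule and can be run live, with each club choosing at most once. If cross-league moves are a goal in themselves, the partition remains the appropriate design.

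\section{Conclusion}

Under complete exchange with at least three divisions, strategy-proofness and respecting improvement always cost some efficiency. With six or more divisions, P-SD confines that cost to five of them, and no chain mechanism that respects improvement does better. A designer who insists on CE-efficiency and strategy-proofness must instead give up the investment guarantee for two divisions, and need not give it up for more. It remains open whether a mechanism outside the chain class can satisfy SP and RI with defect two, three or four in large markets.

\appendix

\section{Proof of Proposition~\ref{prop:partition}}\label{app:partition}

Put $m=\lfloor n/2\rfloor\ge2$, so that $n_k\le m$ for all $k$.

\textbf{Size.} We have $|F_{\mathcal D}|=\prod_k n_k!$, a product of $n$ factors. For $1\le j\le m$, the number of factors that are at most $j$ is
\[
\sum_k\min\{n_k,j\}\ge\sum_k\frac{jn_k}{m}\ge2j.
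\]
Also, every factor is at most $m$. Hence the $r$th smallest factor is at most $\lceil r/2\rceil$, and the product is at most $m!\,(n-m)!$. The second inequality follows from $\binom nm\ge2^n/(n+1)$ and $|\C|=n!\sum_{j=0}^n(-1)^j/j!\ge n!/3$.

\textbf{Defect.} Say that division $i\in N_k$ is \emph{barred} from the workers in $X_k\cup\{i\}$. It suffices to find an assignment $\mu$ with no barred pair. Indeed, such a $\mu$ lies in $\C$, and if each $i$ ranks $\mu_i$ first, all divisions strictly prefer $\mu$ to every member of $F_{\mathcal D}$.

Suppose there is no such $\mu$. By Hall's marriage theorem, there are nonempty sets $S$ of divisions and $T$ of workers with $|S|+|T|\ge n+1$ such that all pairs in $S\times T$ are barred. Each division and each worker lies in at most $m+1$ barred pairs. Hence $|S|$ and $|T|$ are both at most $m+1$ and both at least $n-m\ge3$, and one of them equals $m+1$.

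If $|T|=m+1$, each $i\in S$ lies in a group $N_k$ of size $m$, and $T=X_k\cup\{i\}$. There are at most two groups of size $m$, because $3m>n$. So two distinct members $i,j$ of $S$ lie in the same $N_k$, and $X_k\cup\{i\}=X_k\cup\{j\}$. This contradicts $N_k\cap X_k=\emptyset$. If $|S|=m+1$, each $w\in T$ lies in a pool $X_k$ of size $m$ with $S=N_k\cup\{w\}$, and the same argument applies. \qed

\section{Proof of Theorem~\ref{thm:five}}\label{app:five}

Fix a chain mechanism that satisfies RI, and hence condition \eqref{eq:N}. The \emph{size} of a non-terminal history $h$ is $|U(h)|$. We write $i\to w$ when division $i$ receives worker $w$, and we use Lemma~\ref{lem:state} without further mention.

At a history of size one, the mover must take the waiting division's worker. Thus \emph{the last two movers have one-element menus}.

\subsection{Menus Near the End}

\begin{lemma}\label{lem:miss}
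If $h$ has size two, three or four, then $U(h)\not\subseteq M(h)$.
\end{lemma}

\begin{proof}
Write $U=U(h)$ and $t=t(h)$, and suppose $U\subseteq M(h)$.

\textbf{Size two.} Let $U=\{a,b\}$. If the mover takes $b$, then $b\to a$ and $a\to t$. By \eqref{eq:N}, $t\in M(h,a)$. But $(h,a)$ has size one, so its menu is $\{b\}$, a contradiction.

\textbf{Size three.} At any history with waiting divisions $\{a,b,c\}$ and spare worker $t$, once the mover takes $a$, the choice of $a$ determines the rest. The possible endings are
\begin{align*}
[a]&:\quad a\to t,\ \ b\to c,\ \ c\to b;\\
[abc]&:\quad a\to b,\ \ b\to c,\ \ c\to t;\\
[acb]&:\quad a\to c,\ \ c\to b,\ \ b\to t.
\end{align*}
We use the same notation with the letters permuted.

In each of these endings, $b\to c$ or $c\to b$. By symmetry, assume $b\to c$ in some member of $F(h)$. By \eqref{eq:N}, $c\in M(h,b)$, so $[bca]$ occurs in $F(h)$. In it, $c\to a$ and $a\to t$. By \eqref{eq:N} again, $a\in M(h,c)$ and $[a]$ occurs. In $[a]$ we have $c\to b$, so $b\in M(h,c)$. The history $(h,c)$ now contradicts the case of size two.

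\textbf{Size four.} For $u\in U$ put $A_u=M(h,u)$. By \eqref{eq:N}, $u$ receives a worker from $A_u$ in every member of $F(h)$. We use two facts.
\begin{itemize}
\item[(i)] $U\setminus\{u\}\not\subseteq A_u$, by the case of size three.
\item[(ii)] If $t\in A_u$, then after $(h,u,t)$ the divisions in $U\setminus\{u\}$ trade in a three-cycle.
\end{itemize}

\emph{Step 1: no $A_u$ contains $t$ and two other workers.} Suppose $\{a,b,t\}\subseteq A_u$, where $U=\{u,a,b,c\}$. Exchanging the names $a,b$ if necessary, let the cycle in (ii) be $a\to b\to c\to a$. Apply \eqref{eq:N} at $(h,u)$. First, $[abc]$ and $[bca]$ occur in $F(h,u)$. Since $a\to t$ in $[bca]$, the ending $[a]$ occurs too. These endings show that $\{t,a,b\}\subseteq A_c$ and $t\in A_a$. By (i), $u\notin A_c$ and $c\notin A_u$. But (ii), applied to $a$, gives a three-cycle on $\{b,c,u\}$, in which $c\to u$ or $u\to c$. This is a contradiction.

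\emph{Step 2: no $A_u$ consists of $t$ and one other worker.} Suppose $A_u=\{a,t\}$. Name the other two divisions so that the cycle in (ii) is $a\to b\to c\to a$. By \eqref{eq:N} at $(h,u)$, the ending $[abc]$ occurs, so $t\in A_c$. Since $a\in A_c$, Step 1 gives $A_c=\{a,t\}$. By (ii) applied to $c$, there is a three-cycle on $\{u,a,b\}$. As $b\notin A_u$, it is $u\to a\to b\to u$. Thus $b\in A_a$ and $c,u\in A_b$.

After $(h,b,c)$, worker $u$ must go to $a$, because $u\notin A_c$. After $(h,b,u)$, worker $c$ must go to $a$, because $c\notin A_u$. Hence $\{b,c,u\}\subseteq A_a$, contradicting (i).

\emph{Step 3: conclusion.} When the mover at $h$ takes a worker in $U$, some $u\in U$ receives $t$. By Steps 1 and 2, $A_u=\{t\}$, so $u\to t$ throughout $F(h)$. Let $U\setminus\{u\}=\{a,b,c\}$. If the mover takes $a$, then divisions $a,b,c$ share workers $b,c,u$. The choice of $a$ again determines the ending, which is $[a]$, $[abc]$ or $[acb]$ with worker $u$ in place of $t$. The same holds with the letters permuted.

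The argument for size three therefore gives, after renaming, $a,b\in M(h,c)$. After $(h,c,b)$ we have $b\to a$ and $a\to u$. By \eqref{eq:N} at $(h,c)$, $u\in M(h,c,a)$. But after $(h,c,a,u)$, divisions $u,b$ remain with workers $b,t$. Since $u\to t$, division $b$ keeps its own worker, a contradiction.
\end{proof}

\subsection{An Improvement for Five Divisions}

Let $n\ge5$ and fix a history $h$ of size four. Write $p=p(h)$, $U=U(h)$ and $t=t(h)$. Along a given continuation of $h$, say that a worker $w$ available at $h$ is \emph{denied} to a remaining division $i$ if $w\ne i$ and $w$ is not in the menu that $i$ faces. In particular, a worker $w\ne i$ taken after $h$ but before $i$ moves is denied to $i$.

\begin{lemma}\label{lem:denied}
There is a continuation of $h$ along which the five remaining divisions can be matched to the five available workers so that each is matched to a worker denied to it.
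\end{lemma}

\begin{proof}
By Lemma~\ref{lem:miss}, $Z=U\setminus M(h)$ is nonempty. Its members are denied to $p$.

\textbf{Case A: $M(h)=\{t\}$.} Take any continuation. The next mover $a$ takes some $b\in U\setminus\{a\}$. By Lemma~\ref{lem:miss}, we can write $U=\{a,b,c,d\}$ so that $d$ is not in the menu of $b$. Division $b$ takes $a$ or $c$, and in either event the menu of $c$ is $\{d\}$. Match divisions $p,a,b,c,d$ to workers $c,t,d,a,b$, respectively.

\textbf{Case B: $t\notin M(h,a)$ for some $a\in M(h)\cap U$.} Let $p$ take $a$, and let $a$ take some $b$, which lies in $U$. Write $U=\{a,b,c,d\}$ with $d\notin M(h,a,b)$, using Lemma~\ref{lem:miss}. Choose $x\in Z$, and note that $x\in\{b,c,d\}$. Worker $t$ is denied to $a$, and worker $a$ is denied to $b$, $c$ and $d$.

Suppose first that $c\in M(h,a,b)$, and let $b$ take $c$. Then workers $d,b,c$ are denied to divisions $b,c,d$, respectively. Use these three pairs, except that the division paired with $x$ is matched to $a$ instead. Match $p$ to $x$ and $a$ to $t$.

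Otherwise $M(h,a,b)=\{t\}$, and $c$ and $d$ exchange workers. Then workers $c,d$ are both denied to $b$, and workers $a,b,t$ are denied to both $c$ and $d$. The names $c,d$ are now interchangeable.
\begin{itemize}
\item If $x\ne b$, say $x=c$, match $p,a,b,c,d$ to $c,t,d,a,b$.
\item If $x=b$, note that $M(h,a)$ contains $b$. By Lemma~\ref{lem:miss} it omits $c$ or $d$, say $c$. Match $p,a,b,c,d$ to $b,c,d,a,t$.
\end{itemize}

\textbf{Case C: neither A nor B holds.} Then $M(h)\cap U$ is nonempty, and $t\in M(h,a)$ for each of its members $a$. For such $a$, put $Z_a=(U\setminus\{a\})\setminus M(h,a)$, which is nonempty by Lemma~\ref{lem:miss}.

We claim that for some such $a$ there are distinct workers $x\in Z$ and $x'\in Z_a$. If not, $Z$ and all the $Z_a$ equal the same singleton $\{d\}$. Then $M(h)\cap U=U\setminus\{d\}$, and $d$ belongs neither to $M(h)$ nor to $M(h,a)$ for any $a\in U\setminus\{d\}$. By \eqref{eq:N}, no division receives worker $d$ in any member of $F(h)$, which is impossible.

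For this $a$, let $p$ take $a$ and let $a$ take $t$. The divisions in $V=U\setminus\{a\}$ then trade in a three-cycle. All three have one-element menus; for the first of them, this follows from Lemma~\ref{lem:miss} because the spare worker is its own. Write $V=\{x,x',x''\}$. Worker $x''$ is denied to the division in $V\setminus\{x''\}$ that does not receive it. Match that division to $x''$, and match the other two divisions in $V$ to workers $a$ and $t$. Finally, match $p$ to $x$ and $a$ to $x'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
Let $\nu\in F(h)$ be produced by the continuation in Lemma~\ref{lem:denied}. Let $\mu\in\C$ agree with $\nu$ on the divisions that have moved at $h$, and with the matching of the lemma on the other five. Let each of the former rank $\nu_i$ first. Let each of the five rank $\mu_i$ first and $\nu_i$ second.

The play reaches $h$ and then follows the continuation, since each of the five finds $\nu_i$, but not $\mu_i$, in its menu. The outcome is therefore $\nu$. It is dominated by $\mu$, and five divisions gain.
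\end{proof}

\end{document}
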